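\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp error bounds for multiscale quantile segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability of miscounting the segments of a piecewise constant quantile function. For multiscale quantile segmentation (MQS) at level $\alpha$, the probability of $k$ or more spurious segments was known to be at most $\alpha^{\lceil k/2\rceil}$. We show that it is at most $\alpha^k$ and decays factorially in $k$. At threshold $q$ its worst case is $\exp\{-\frac k2(q+\sqrt{2\log k})^2\}$, up to lower order terms in the exponent. We also double the known exponent for missing a segment, and show that no procedure with the new overestimation guarantee has a better exponent than MQS. Finally, we determine the minimax probability of miscounting. For $n$ observations and segments of length at least $m$ it equals $\min\{1,(n/m)e^{-mC}\}$ up to powers of $1+mC$, where $C$ is a Chernoff information. This is attained by a new selector whose tests extend across fitted jumps. The upper bounds hold in finite samples and allow for atoms and for serial dependence.
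\end{abstract}

\section{Introduction}\label{sec:intro}

Many recordings, such as ion channel currents and copy number profiles, switch between levels at unknown times and carry noise that no parametric family describes well. \emph{Multiscale quantile segmentation} (MQS), due to Jula Vanegas, Behr and Munk \cite{JBM}, treats such data by fitting a step function to a quantile. Its main guarantees are two finite sample bounds, one for reporting too many segments and one for reporting too few. We determine how small these two probabilities really are, both for MQS and for the best possible procedure.

Fix $\beta\in(0,1)$ and put $\rho=\min\{\beta,1-\beta\}$. Intervals of indices are sets of consecutive integers.

\begin{model}[Conditional quantile segments]\label{mod}
We observe real random variables $Z_1,\dots,Z_n$ and write $\cF_i=\sigma(Z_1,\dots,Z_i)$. For a deterministic vector $\vartheta\in\mathbb R^n$,
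\[
\Pp(Z_i<\vartheta_i\mid\cF_{i-1})\le\beta\le\Pp(Z_i\le\vartheta_i\mid\cF_{i-1})\quad\text{a.s.},\qquad i=1,\dots,n.
\]
The maximal intervals on which $\vartheta$ is constant are the \emph{segments}, and $S$ is their number. The set of all such pairs of a law and a vector $\vartheta$ is denoted by $\cQ_n$.
\end{model}

\begin{example}
The model of \cite{JBM} is a special case: there the $Z_i$ are independent and $\Pp(Z_i\le\vartheta_i)=\beta$. Model \ref{mod} also covers independent counts. It further covers $Z_i=\vartheta_i+\sigma_i\varepsilon_i$, where the $\varepsilon_i$ are i.i.d.\ with $\beta$-quantile zero and $\sigma_i>0$ is any function of the past observations, as for GARCH noise.
\end{example}

We recall the MQS selector. For a threshold $q$ and $1\le\ell\le n$, let
\[
\kl(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'},\qquad P_\ell=\sqrt{2\log(en/\ell)},\qquad c_\ell=q+P_\ell .
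\]
A binary word is \emph{admissible} if every subword of $\ell\le n$ consecutive letters, with mean $\bar w$, satisfies
\begin{equation}\label{eq:adm}
\sqrt{2\ell\,\kl(\bar w,\beta)}\le c_\ell .
\end{equation}
A \emph{sign word} of the level $\theta\in\mathbb R$ on an interval $I$ is any $w\in\{0,1\}^I$ with
\[
\ind\{Z_i<\theta\}\le w_i\le\ind\{Z_i\le\theta\},\qquad i\in I.
\]
An interval is \emph{feasible} if some level has an admissible sign word on it. The selector $\hat S(q)$ is the least number of feasible intervals that partition $\{1,\dots,n\}$. For data without ties this is exactly the selector of \cite{JBM}; ties are discussed in Remark \ref{rem:ties}.

For $\alpha\in(0,1)$, let $q_n(\alpha)$ be the smallest $q$ for which $n$ i.i.d.\ Bernoulli$(\beta)$ letters form an admissible word with probability at least $1-\alpha$. We write $\hat S_\alpha=\hat S(q_n(\alpha))$.

\subsection{Main results: Theory}

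Theorem 1.1 of \cite{JBM} states that $\Pp(\hat S_\alpha\ge S+k)\le\alpha^{\lceil k/2\rceil}$. Liu and Li \cite{LL} obtain $\alpha^k$ for a different estimator, whose constraint is altered to make tests on neighbouring segments independent. Our first result shows that MQS needs no alteration and that the decay is faster than geometric. Put
\[
\lambda=-\log(1-\alpha),\qquad \pi_j=\Pp(\mathrm{Poisson}(\lambda)\ge j).
\]

\begin{theorem}[Overestimation error]\label{th:over}
In Model \ref{mod}, for all $n$, $\beta$, $\alpha$ and $k\ge1$,
\[
\Pp(\hat S_\alpha\ge S+k)\le\pi_{\lceil k/2\rceil}\,\pi_{\lfloor k/2\rfloor}\le\min\Big\{\alpha^k,\ \frac{(2\lambda)^k}{k!}\Big\}.
\]
For $\beta=1/2$ the probability is at most $\pi_k$, so that $(\hat S_\alpha-S)_+$ is stochastically dominated by a $\mathrm{Poisson}(\lambda)$ variable.
\end{theorem}

For $\alpha=0.1$ and $k=6$, the bound $10^{-3}$ of \cite{JBM} becomes $3.3\cdot10^{-8}$, and $1.8\cdot10^{-9}$ for the median. The next theorem identifies the true size of the worst case
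\[
\Pi_{n,k}(q)=\sup_{\cQ_n}\Pp(\hat S(q)\ge S+k).
\]

\begin{theorem}[Worst case overestimation]\label{th:tail}
For every $q_0>0$ there is $\kappa=\kappa(\beta,q_0)$ such that the following holds for $q\ge q_0$ and $k\ge1$. If $k(q^2+\log n)\le n/\kappa$, then
\[
\Big|\frac1k\log\Pi_{n,k}(q)+\frac12\big(q+\sqrt{2\log k}\big)^2\Big|\le\kappa\,(q+\log\log 3k).
\]
The upper bound on $\Pi_{n,k}(q)$ holds for all $n$, and the lower bound holds already for independent Gaussian observations. If $k(q^2+\log n)>\kappa n$, then $\Pi_{n,k}(q)=0$.
\end{theorem}

Thus, up to the constant $\kappa$, the theorem covers every $k$ that can occur. For fixed $q>0$ it gives
\[
\log\Pi_{n,k}(q)=-k\log k-qk\sqrt{2\log k}+O(k\log\log 3k).
\]

A bound for underestimation requires that the jumps be visible in the distribution functions.

\begin{definition}\label{def:sep}
Let $m\ge1$ be an integer and $0<\xi<\rho$. The class $\cQ_n(m,\xi)\subset\cQ_n$ is defined by two conditions. Every segment has at least $m$ points. For any two adjacent segments there is a \emph{separating level} $u\in\mathbb R$ such that $\Pp(Z_i\le u\mid\cF_{i-1})\ge\beta+\xi$ throughout one of them, and $\Pp(Z_i\le u\mid\cF_{i-1})\le\beta-\xi$ throughout the other.
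\end{definition}

In the notation of \cite{JBM}, $\Lambda=m/n$ is the minimal scale. Taking $u$ to be the midpoint of the jump identifies $\xi$ with their quantile jump $\Xi$, evaluated at half the jump height. This is the version used in their proof and in \cite{LL}, and all our comparisons refer to it. Define
\[
H(r)=\min\{\kl(p,\rho+\xi):\ \kl(p,\rho)\le r\},\qquad r\ge0 .
\]

\begin{theorem}[Underestimation error]\label{th:under}
Let $q\ge0$, let $h\ge1$ and $K\ge2$ be integers with $Kh\le m$, and put $\ell=(K-1)h$. On $\cQ_n(m,\xi)$,
\[
\Pp(\hat S(q)<S)\le4SK\,e^{-\ell H(c_h^2/\ell)}\le4SK\exp\Big\{-2\Big(\sqrt\ell\,\xi-\frac q{\sqrt2}-\sqrt{\log\frac{en}h}\Big)_+^2\Big\}.
\]
\end{theorem}

The exponent in the proof of Theorem 1.2 of \cite{JBM} is $(\sqrt m\,\xi-q/\sqrt2-\sqrt{\log(2en/m)})_+^2$, and Theorem 1 of \cite{LL} has the same form. Since $\ell/m$ can be taken close to one, Theorem \ref{th:under} gains a factor two. Theorem \ref{th:trade} below shows that the exponent given by $H$ is exact.

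To combine the two errors, let $p^*\in(\rho,\rho+\xi)$ solve $\kl(p^*,\rho)=\kl(p^*,\rho+\xi)$. The common value $C$ is the Chernoff information of the two Bernoulli laws, and $H(C)=C$. Let
\[
\mathcal R_n(m,\xi)=\inf_{S^*}\ \sup_{\cQ_n(m,\xi)}\Pp(S^*\ne S),
\]
where the infimum runs over all estimators.

\begin{theorem}[Minimax selection error]\label{th:minimax}
There is an absolute constant $\kappa$ such that, for all $\beta$, $0<\xi<\rho$ and $m\le n/3$, with $x=mC$,
\[
\frac1\kappa\min\Big\{1,\ \frac{1-2\xi}{\sqrt{1+x}}\,\frac nm\,e^{-x}\Big\}\le\mathcal R_n(m,\xi)\le\kappa\,(1+x)^7\,\frac nm\,e^{-x}.
\]
The upper bound is attained by the selector of Section \ref{sec:bridge}, at a level depending on $n,m,\beta,\xi$. The lower bound holds already for independent, continuous observations with unique quantiles.
\end{theorem}

For fixed $m/n$, balancing the two bounds of \cite{JBM} gives the error exponent $m\xi^2/4$. The true exponent $mC$ is at least twice as large, because $C\ge\xi^2/2$. The gain is greater for extreme quantiles, since $C\sim\xi^2/(8\beta(1-\beta))$ as $\xi\to0$.

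\subsection{Related work}

MQS adapts the method of Frick, Munk and Sieling \cite{FMS} and uses the scale penalty of D\"umbgen and Spokoiny \cite{DS}. In \cite{FMS,JBM}, overestimation is bounded through successive stopping times at which the true signal violates the constraint. We start from the same idea. The work closest to Theorems \ref{th:over} and \ref{th:under} is \cite{LL}, as described above. We are not aware of an earlier factorial bound, or a matching lower bound, for these selectors. Fryzlewicz \cite{Fry} gives finite sample intervals of significance for changes in the median and allows atoms under sign symmetry.

For changes in a Gaussian mean, optimal detection and localization rates are established in \cite{VFLR}. Optimal detection constants are studied by Jang and Walther \cite{JW} and, under false discovery rate control, by Davis and Walther \cite{DW}. These results locate the signal strength at which detection becomes possible. Theorem \ref{th:minimax} gives the size of the error probability beyond that point, in a nonparametric class.

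Several of our tools are borrowed. Independence of randomized signs under a conditional median restriction is used by Coudin and Dufour \cite{CD}, and the two inequalities of Model \ref{mod} form the null hypothesis in \cite{Ull}. Lemma \ref{lem:poi} is a discrete form of a classical bound for ``new better than used'' renewal processes \cite{MP}. Lemma \ref{lem:scan} uses likelihood ratio peeling as in \cite{GC}. Testing residuals on intervals that contain jumps of the fit goes back at least to \cite{DK}, and our weighted Bonferroni calibration follows \cite{WP,JW}. The exponents $H$ and $C$ are those of Hoeffding \cite{Hoe} and Chernoff \cite{Che} for two simple hypotheses.

The main new steps are Lemma \ref{lem:overlap}, which controls violations that share an observation, and Lemma \ref{lem:miss}, which shows that a fit with too few pieces is wrong on an entire segment.

\section{Theory}\label{sec:theory}

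Section \ref{sec:bridge} introduces the selector behind Theorem \ref{th:minimax}, and Section \ref{sec:opt} compares it with MQS. All proofs are in Appendix \ref{app}. We first comment on ties.

\begin{remark}\label{rem:ties}
The selector $\hat S^\circ$ of \cite{JBM} permits only the sign word $w_i=\ind\{Z_i\le\theta\}$. (Their requirement that adjacent levels differ is immaterial, since a level can be raised slightly without changing this word.) Hence $\hat S\le\hat S^\circ$, with equality in the absence of ties, and Theorem \ref{th:under} applies to $\hat S^\circ$ as well. In the model of \cite{JBM}, with ties allowed, we also prove
\[
\Pp(\hat S^\circ_\alpha\ge S+k)\le\min\{\alpha^k,\ (3\lambda)^k/k!\}.
\]
\end{remark}

\subsection{Multiscale procedure}\label{sec:bridge}

A fit can skip one step of a staircase by placing a single jump in its middle. MQS then tests the two halves of the step separately, each against the full threshold. We pool their evidence instead. Let
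\[
T_I(\theta)=\min\{|I|\kl(\bar w,\beta):\ w\text{ is a sign word of }\theta\text{ on }I\},\qquad T_\emptyset=0 .
\]
For $h\in\{1,2,4,\dots\}$, call the intervals $\{(j-1)h+1,\dots,jh\}\subset\{1,\dots,n\}$ \emph{$h$-cells}. A \emph{test} of type $(h,K)$, where $K\ge2$, consists of a block $B$ of $K$ consecutive $h$-cells, one of which is marked. Let $I_1$ and $I_2$ be the parts of $B$ to the left and right of the marked cell; one of them may be empty. The critical value $z_{h,K}$ is the positive solution of
\begin{equation}\label{eq:z}
4(1+z)e^{-z}=\alpha\gamma_{h,K},\qquad\gamma_{h,K}=\frac h{nK^3\log_2^2(2n/h)} .
\end{equation}

A \emph{fit} is a partition of $\{1,\dots,n\}$ into intervals, called \emph{pieces}, together with a level for each piece. Adjacent levels may coincide. A test \emph{applies} to a fit if $B$ meets at most two pieces, none of them a singleton, and each of $I_1,I_2$ lies within one piece. With $\theta_1,\theta_2$ the corresponding levels, the fit \emph{passes} if
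\[
T_{I_1}(\theta_1)+T_{I_2}(\theta_2)\le z_{h,K}.
\]
The \emph{bridged selector} $\tilde S_\alpha$ is the least number of pieces of a fit that passes all tests applying to it. Such a fit exists, because no test applies to the partition into singletons.

\begin{theorem}[Errors of the bridged selector]\label{th:bridge}
In Model \ref{mod}, for all $k\ge1$,
\[
\Pp(\tilde S_\alpha\ge S+k)\le\frac{\alpha^{\lceil k/2\rceil}}{\lceil k/2\rceil!}.
\]
On $\cQ_n(m,\xi)$, for every type $(h,K)$ with $(K+2)h\le m$, and with $\ell=(K-1)h$,
\[
\Pp(\tilde S_\alpha<S)\le4SK\,e^{-\ell H(z_{h,K}/\ell)} .
\]
\end{theorem}

\subsection{Consistency results and optimality}\label{sec:opt}

For an estimator $S^*$ write $U_n(S^*)=\sup_{\cQ_n(m,\xi)}\Pp(S^*<S)$.

\begin{theorem}[Optimal error exponents]\label{th:trade}
Fix $\beta$, $\xi$ and $r\ge0$. Let $m=m_n\le n/3$ with $\log n=o(m)$, and let $\alpha_n\le1/2$ with $m^{-1}\log(1/\alpha_n)\to r$.
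\begin{enumerate}
\item Let $j\in\{1,2\}$. If $\sup_{\cQ_n}\Pp(S_n^*\ge S+2)\le\alpha_n^j$ for all $n$, then
\[
\limsup_{n\to\infty}-m^{-1}\log U_n(S_n^*)\le H(jr).
\]
\item Both bounds are attained:
\[
-m^{-1}\log U_n(\tilde S_{\alpha_n})\to H(r),\qquad -m^{-1}\log U_n(\hat S_{\alpha_n})\to H(2r).
\]
\end{enumerate}
\end{theorem}

So the bridged selector has the best exponent among all selectors that overestimate with probability at most $\alpha_n$. MQS has the best exponent among those that satisfy the conclusion of Theorem \ref{th:over}. At a fixed level both attain $H(0)=\kl(\rho,\rho+\xi)$. If $r>0$ and $H(r)>0$, then $H(2r)<H(r)$, and no selector has both advantages.

For $\xi$ bounded away from $1/2$, Theorem \ref{th:minimax} can be written as
\[
\log\mathcal R_n(m,\xi)=-\big(mC-\log(n/m)\big)_++O\big(\log(2+mC)\big).
\]
In particular, let $n/m\to\infty$ and fix $\epsilon>0$. Uniformly consistent selection is possible if $mC\ge(1+\epsilon)\log(n/m)$ and impossible if $mC\le(1-\epsilon)\log(n/m)$. The corresponding sufficient condition in \cite{JBM,LL} is $m\xi^2/4\ge(1+\epsilon)\log(n/m)$.

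\section{Implementation}

For data without ties, $\hat S$ is computed by the algorithm of \cite{JBM}. For the bridged selector, only $O(n)$ levels need to be distinguished, and each constraint involves one piece or two adjacent pieces. Hence $\tilde S_\alpha$ is found by a shortest path computation in an acyclic graph whose $O(n^3)$ vertices are pairs of an interval and a level. This takes polynomial time, but much longer than MQS. We have not tried to optimize it.

\section{Discussion}

\paragraph{Remaining factors.} We do not identify the remainder in Theorem \ref{th:tail} or the exact power of $1+x$ in Theorem \ref{th:minimax}. We also do not know whether the bound $\pi_k$ of Theorem \ref{th:over} extends to $\beta\ne1/2$.

\paragraph{Dependence and locations.} Model \ref{mod} restricts conditional quantiles. It does not cover dependent data of which only the marginal quantiles are piecewise constant. Our results concern the number of segments, and we make no new claim about their locations.

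\appendix
\section{Proofs}\label{app}

We begin with auxiliary results. The constant $\kappa$ may change from line to line. It depends on $(\beta,q_0)$ in Lemma \ref{lem:scan} and in the proof of Theorem \ref{th:tail}, and it is absolute in the proof of Theorem \ref{th:minimax}.

We use one quantitative result from the literature. Zubkov and Serov \cite{ZS} show that, for integers $j,\ell$ with $\beta<j/\ell<1$ and for $y=\ell\kl(j/\ell,\beta)$,
\begin{equation}\label{eq:ZS}
\Pp(\Bin(\ell,\beta)\ge j)\ge1-\Phi(\sqrt{2y})\ge\frac{e^{-y}}{\kappa\sqrt{1+y}} .
\end{equation}
The second inequality is the usual Gaussian tail estimate, with an absolute constant.

Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[0,1]$ and independent of the data. With $0/0=0$, put
\[
W_i=\ind\{Z_i<\vartheta_i\}+\ind\Big\{Z_i=\vartheta_i,\ U_i\le\frac{\beta-\Pp(Z_i<\vartheta_i\mid\cF_{i-1})}{\Pp(Z_i=\vartheta_i\mid\cF_{i-1})}\Big\}.
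\]
Given $(Z_j,U_j)_{j<i}$, the variable $W_i$ has mean $\beta$. So the $W_i$ are i.i.d.\ Bernoulli$(\beta)$, and on each segment they form a sign word of the true level. Extend them to an infinite i.i.d.\ sequence and let
\[
F(y)=\Pp(W_1\cdots W_{\lfloor y\rfloor}\text{ is inadmissible}).
\]
Subwords of admissible words are admissible. Hence, for positive integers $a,b$,
\begin{equation}\label{eq:nbu}
1-F(a+b)\le(1-F(a))(1-F(b)).
\end{equation}

\begin{lemma}\label{lem:poi}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ positive integer variables whose distribution function $G$ satisfies \eqref{eq:nbu} and $G(N)\le\alpha$. Then
\[
\Pp(\zeta_1+\dots+\zeta_j\le N)\le\pi_j\le\min\{\alpha^j,\lambda^j/j!\}.
\]
\end{lemma}

\begin{proof}
The function $R=-\log(1-G)$ is nondecreasing and superadditive. Realize $\zeta_i=\min\{y\ge1:R(y)\ge E_i\}$ with i.i.d.\ standard exponential $E_i$. If $\sum_{i\le j}\zeta_i\le N$, then $\sum_{i\le j}E_i\le\sum_{i\le j}R(\zeta_i)\le R(N)\le\lambda$. The event $\sum_{i\le j}E_i\le\lambda$ has probability $\pi_j$. It forces every $E_i\le\lambda$, which gives $\pi_j\le\alpha^j$. It is also a simplex of volume $\lambda^j/j!$ on which the joint density is at most one.
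\end{proof}

In all cases considered, some word of length one is admissible, so single observations are feasible. Let $D\ge2$ be the least length of an infeasible interval, over all possible values of the data. If no such interval exists, then $\hat S=1$ and our upper bounds for overestimation are trivial. So we assume that $D\le n$.

\begin{lemma}\label{lem:overlap}
Both constant words of length $D$ are inadmissible. Moreover, for $v\in\{0,1\}$ and $d\ge1$,
\[
\Pp(vW_1\cdots W_d\text{ is inadmissible})\le F(d+D-1).
\]
\end{lemma}

\begin{proof}
Take an infeasible data vector of length $D$, and put $v'=1-v$. All sign words of this vector are inadmissible. A level outside its range gives the constant word $v'\cdots v'$. A level equal to its minimum or maximum gives a word with exactly one letter $v$. A subword of the latter that violates \eqref{eq:adm} has the same length and mean as some subword of the word $v'\cdots v'v$ of length $D$. Therefore $D-1$ letters $v'$, followed by either letter, form an inadmissible word.

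Now let $J$ be the first index with $W_J=v$. If $J\ge D$, then $W_1\cdots W_{d+D-1}$ is inadmissible. Given $J=j\le D-1$, its subword $W_j\cdots W_{j+d}$ has the law of $vW_1\cdots W_d$. Averaging over $J$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:scan}
For $q\ge q_0>0$ and real $1\le y\le n$,
\[
F(y)\le\kappa\,\frac yn\,(q+P_y)^7\,e^{-q^2/2-qP_y}.
\]
\end{lemma}

\begin{proof}
Fix $b=y2^{-j}\ge1$ with $j\ge0$, and put $z=c_b^2/2\ge1$. Consider the intervals $I\subset[1,y]$ with $b/2<|I|\le b$. A violation of \eqref{eq:adm} on $I$ implies $|I|\kl(\bar W_I,\beta)>z$. Divide the indices into runs of $\lceil b/z\rceil$ points, and group the intervals according to the runs containing their two endpoints. There are at most $(2yz/b)(3z)$ nonempty groups. Within a group the lengths differ by at most $2b/z$. So the least and greatest lengths $\ell_-,\ell_+$ satisfy $z\ell_-/\ell_+\ge z-4$.

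We claim that a group contains a violation with probability at most $\kappa ze^{-z}$. This is trivial for $z<5$. For $z\ge5$, the two runs are distinct or consist of a single point, so all intervals of the group contain a common index $i_0$.

Consider violations with $\bar W_I>\beta$. If one is possible, there is $p\in(\beta,1)$ with $\kl(p,\beta)=z/\ell_+$, and the violation forces $\bar W_I>p$. The log-likelihood ratio of Bernoulli$(p)$ to Bernoulli$(\beta)$ on $I$ is then at least $|I|\kl(p,\beta)\ge z-4$. Split this sum into the terms with $i\le i_0$ and those with $i>i_0$, and maximize each part over its free endpoint. The two maxima are independent. By the maximal inequality for nonnegative martingales, each exceeds $t$ with probability at most $e^{-t}$. So their sum reaches $z-4$ with probability at most $(z-3)e^{4-z}$. Violations with $\bar W_I<\beta$ are treated in the same way, and the claim follows.

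Since $e^{-z}=(b/en)e^{-q^2/2-qP_b}$, the scale $b$ contributes at most
\[
\kappa\,\frac yn\,(q+P_b)^6e^{-q^2/2-qP_b}.
\]
We have $P_b^2=P_y^2+2j\log2$. For each integer $i\ge0$, at most $\kappa(P_y+i)$ values of $j$ therefore satisfy $P_y+i\le P_b<P_y+i+1$. The lemma follows from $\sum_{i\ge0}(q+P_y+i+1)^7e^{-q_0i}\le\kappa(q+P_y)^7$.
\end{proof}

For the underestimation bounds, let $f_p$ be the Bernoulli$(p)$ mass function. For $0\le t<1$ put
\[
\psi_\pm(t)=-\log\sum_{v=0}^1f_\beta(v)^tf_{\beta\pm\xi}(v)^{1-t},\qquad\psi=\min\{\psi_+,\psi_-\}.
\]

\begin{lemma}\label{lem:H}
The function $H$ is continuous and nonincreasing, and
\[
H(r)=\sup_{0\le t<1}\frac{\psi(t)-tr}{1-t}\ge(\sqrt2\,\xi-\sqrt r)_+^2 .
\]
Moreover, $\psi\le C$ and $\xi^2/2\le C\le\log2$.
\end{lemma}

\begin{proof}
The minimum defining $H(r)$ is attained at the largest $p\le\rho+\xi$ with $\kl(p,\rho)\le r$. This gives continuity and monotonicity.

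Replacing $\beta$ by $1-\beta$ exchanges $\psi_+$ and $\psi_-$, so assume $\beta=\rho$. The binomial series gives
\[
e^{-\psi_+(t)}-e^{-\psi_-(t)}=2\sum_{j\text{ odd}}\binom{1-t}j\xi^j\big(\rho^{1-j}-(1-\rho)^{1-j}\big)\ge0 .
\]
Hence $\psi(t)=\psi_+(t)=\min_p\{t\kl(p,\rho)+(1-t)\kl(p,\rho+\xi)\}$. The formula for $H$ follows from the convex minimax theorem on $p\in[0,1]$, with Lagrange multiplier $t/(1-t)$.

Pinsker's inequality, applied to both divergences in the definition of $H$, gives the lower bound. Setting $r=C$ yields $\psi\le C$ and $C\ge\xi^2/2$. Finally, $e^{-\psi}\ge\rho+(1-\rho-\xi)\ge1/2$. So $H(\log2)\le\log2$, and therefore $C\le\log2$.
\end{proof}

In the next two lemmas, fix a member of $\cQ_n(m,\xi)$ and its separating levels. Segment $s$ is involved in at most two of them. Let $u_s^+$ be the least one at which its conditional probabilities are at least $\beta+\xi$, and $u_s^-$ the greatest one at which they are at most $\beta-\xi$. Set $u_s^\pm=\pm\infty$ if there is none. A level $\theta$ is \emph{right} for segment $s$ if $u_s^-<\theta\le u_s^+$, and \emph{wrong} otherwise. No level is right for two adjacent segments.

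\begin{lemma}\label{lem:miss}
If a fit has fewer than $S$ pieces, then some segment meets at most two pieces, and the levels of all pieces it meets are wrong for it.
\end{lemma}

\begin{proof}
Call a boundary between two pieces a \emph{cut}. Call segment $s$ good if the fitted level is right at some point $i_s$ of it. Suppose the assertion fails. Then every segment that is not good contains at least two cuts in its interior. If no segment is good, there are at least $2S$ cuts.

Otherwise, let $s<s'$ be successive good segments. If $s'=s+1$, the fitted levels at $i_s$ and $i_{s'}$ differ, so there is a cut between these points. If $s'>s+1$, there are at least $2(s'-s-1)\ge s'-s$ cuts between them. Likewise, if $s$ is the first good segment, at least $s-1$ cuts precede $i_s$. If $s$ is the last, at least $S-s$ cuts follow $i_s$. In total there are at least $S-1$ cuts, a contradiction.
\end{proof}

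\begin{lemma}\label{lem:two}
Let $I_1,I_2$ be fixed disjoint intervals in segment $s$, of total length $\ell\ge1$. For $z\ge0$,
\[
\Pp\big(T_{I_1}(\theta_1)+T_{I_2}(\theta_2)\le z\text{ for some wrong levels }\theta_1,\theta_2\big)\le4e^{-\ell H(z/\ell)} .
\]
\end{lemma}

\begin{proof}
Let $X_i^\pm=\ind\{Z_i\le u_s^\pm\}$ and $L_\pm=\log(f_{\beta\pm\xi}/f_\beta)$. Then $L_+$ is increasing and $L_-$ is decreasing. If $\theta>u_s^+$, every sign word of $\theta$ satisfies $w_i\ge X_i^+$. If $\theta\le u_s^-$, it satisfies $w_i\le X_i^-$. In both cases $L_\pm(w_i)\ge L_\pm(X_i^\pm)$, with the corresponding sign.

Fix $0\le t<1$. The function $(1-t)L_\pm+\psi_\pm(t)$ equals $\log(f_p/f_\beta)$ for some $p$. Also, $|I|\kl(\bar w,\beta)$ is the log-likelihood ratio of $w$ maximized over $p$. Hence, for a wrong level $\theta$,
\[
T_I(\theta)\ge(1-t)\sum_{i\in I}L_\pm(X_i^\pm)+|I|\psi(t).
\]
Fix one of the at most four choices of signs for $I_1$ and $I_2$, and let $Y$ be the sum of $L_\pm(X_i^\pm)$ over $I_1\cup I_2$. The corresponding part of the event implies $Y\le(z-\ell\psi(t))/(1-t)$. By Definition \ref{def:sep} and the monotonicity of $L_\pm$,
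\[
\E\big[e^{-tL_\pm(X_i^\pm)}\mid\cF_{i-1}\big]\le e^{-\psi_\pm(t)}\le e^{-\psi(t)}.
\]
So $\E e^{-tY}\le e^{-\ell\psi(t)}$, and Markov's inequality gives the bound $\exp\{-(\ell\psi(t)-tz)/(1-t)\}$. Optimize over $t$ using Lemma \ref{lem:H}.
\end{proof}

We now turn to the theorems.

\begin{proof}[Proof of Theorem \ref{th:over}]
Partition each segment greedily. Starting at its first point $a$, find the first $b$ in the segment for which $[a,b]$ is infeasible, close the piece $[a,b-1]$, and restart at $b$. If $\hat S\ge S+k$, this produces infeasible intervals $[a_j,b_j]$ with
\[
1\le a_1<b_1\le a_2<\dots\le a_k<b_k\le n,
\]
each inside a segment. Each has at least $D$ points and carries an inadmissible word $W_{a_j}\cdots W_{b_j}$.

Define stopping times for $(W_i)$ by $\tau_0=1$ and
\[
\tau_j=\min\{i\ge\tau_{j-1}+D-1:\ W_{\tau_{j-1}}\cdots W_i\text{ is inadmissible}\}.
\]
They are finite almost surely. By induction $\tau_j\le b_j$, so $\hat S\ge S+k$ implies $\tau_k\le n$.

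Put $y_1=\tau_1$, and $y_j=\tau_j-\tau_{j-1}+D-1$ for $j\ge2$. Clearly $\Pp(y_1\le y)\le F(y)$. For $j\ge2$, the strong Markov property and Lemma \ref{lem:overlap} give
\[
\Pp(y_j\le y\mid W_1,\dots,W_{\tau_{j-1}})\le F(y).
\]
Let $\zeta_j$ be i.i.d.\ with distribution function $F$. Replacing $y_k,\dots,y_1$ by $\zeta_k,\dots,\zeta_1$ one at a time shows that
\[
\E g(y_1,\dots,y_k)\le\E g(\zeta_1,\dots,\zeta_k)
\]
for every bounded $g$ that is nonincreasing in each argument.

Since $\tau_{j-1}-\tau_{j-2}\ge D-1$, we have $y_j\le\tau_j-\tau_{j-2}$ for $j\ge2$. Thus the $y_j$ with odd $j\le k$ sum to at most $\tau_k$, and so do those with even $j\le k$. Consequently
\begin{equation}\label{eq:parity}
\Pp(\hat S\ge S+k)\le\Pp\Big(\sum_{j\le k,\ j\text{ odd}}\zeta_j\le n,\ \sum_{j\le k,\ j\text{ even}}\zeta_j\le n\Big).
\end{equation}
For $q=q_n(\alpha)$ we have $F(n)\le\alpha$. Lemma \ref{lem:poi} and $\binom k{\lfloor k/2\rfloor}\le2^k$ give the first assertion.

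Let $\beta=1/2$. Admissibility is then unchanged when all letters are flipped. It therefore depends only on the variables $\ind\{W_i\ne W_{i+1}\}$ inside the word, and these are i.i.d. Hence $G(d)=F(d+1)$ satisfies \eqref{eq:nbu}, and $\Pp(\tau_j-\tau_{j-1}\le d\mid W_1,\dots,W_{\tau_{j-1}})\le G(d)$. Apply the same replacement to the increments $\tau_j-\tau_{j-1}$, and then Lemma \ref{lem:poi} with $N=n-1$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:ties}]
Here $W_i=\ind\{Z_i\le\vartheta_i\}$. Define $D\ge2$ and $\tau_j$ as before, using feasibility in the sense of $\hat S^\circ$. Both constant words of length $D$ are still inadmissible. The second paragraph of the proof of Lemma \ref{lem:overlap}, with the cases $J>D$ and $J\le D$, gives the bound $F(d+D)$.

So take $y_1=\tau_1$, and $y_j=\tau_j-\tau_{j-1}+D$ for $j\ge2$. Then $y_2\le\tau_2$, and $y_j\le\tau_j-\tau_{j-3}$ for $j\ge3$ because $D\le2(D-1)$. Splitting the indices modulo three gives the bound
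\[
\prod_{i=0}^2\pi_{\lfloor(k+i)/3\rfloor}\le\min\{\alpha^k,(3\lambda)^k/k!\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
\emph{Upper bound.} We may assume $k\le n$. On the event on the right of \eqref{eq:parity}, every $\zeta_j$ is at most $n$ and their sum is at most $2n$. Markov's inequality, applied to $\prod_je^{-(1+q)k\zeta_j/n}\ind\{\zeta_j\le n\}$, gives
\[
\Pi_{n,k}(q)^{1/k}\le e^{2(1+q)}\sum_{i=1}^ke^{-(1+q)(i-1)}F(in/k).
\]
Put $P=P_{n/k}=\sqrt{2\log(ek)}$. Then $0\le P-P_{in/k}=2\log i/(P+P_{in/k})\le i-1$. By Lemma \ref{lem:scan},
\[
\Pi_{n,k}(q)^{1/k}\le\kappa e^{2q}(q+P)^7\,\frac{e^{-q^2/2-qP}}k\sum_{i\ge1}ie^{-(i-1)}.
\]
The fraction is at most $\exp\{-\frac12(q+\sqrt{2\log k})^2\}$. The logarithm of the remaining factors is at most $\kappa(q+\log\log3k)$.

\emph{Lower bound.} Let $\ell=\lfloor n/(2k)\rfloor$ and $z=c_\ell^2/2\le q^2+2\log(en)$. If the constant in the hypothesis is large enough, then $\ell\ge n/(4k)$, and $z/\ell$ and $1/\ell$ are as small as we wish. Both constant words of length $\ell$ are then inadmissible. Also, the least integer $j>\beta\ell$ with $\ell\kl(j/\ell,\beta)>z$ satisfies $j/\ell\le(1+\beta)/2$. The function $\kl(\cdot,\beta)$ is Lipschitz on $[\beta,(1+\beta)/2]$, so $\ell\kl(j/\ell,\beta)\le z+\kappa$. By \eqref{eq:ZS} and $c_\ell\le q+\sqrt{2\log(4ek)}$,
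\[
\log F(\ell)\ge-z-\tfrac12\log(1+z)-\kappa\ge-\tfrac12\big(q+\sqrt{2\log k}\big)^2-\kappa(q+\log\log3k).
\]

It remains to show that $\Pi_{n,k}(q)\ge F(\ell)^k$. Take $k$ disjoint blocks of length $2\ell$. Let $Z_i=\sigma_i(\varepsilon_i-\Phi^{-1}(\beta))$ with i.i.d.\ standard normal $\varepsilon_i$, where $\sigma_i=\sigma$ on the second half of each block and $\sigma_i=1$ elsewhere. Then $\vartheta=0$ and $S=1$. Let $\mu$ be the largest $|Z_i|$ on the first halves. With probability tending to one as $\sigma\to\infty$, all $|Z_i|$ on the second halves exceed $\mu$.

On this event, a level with $|\theta|>\mu$ has a constant sign word on each first half. A level with $|\theta|\le\mu$ has the sign word $W$ on each second half. So a block is infeasible whenever $W$ is inadmissible on its second half. The latter happens for all $k$ blocks with probability $F(\ell)^k$, and $k$ infeasible blocks force $\hat S\ge k+1$. Let $\sigma\to\infty$.

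\emph{Large $k$.} A constant word of some length $d\le D$ violates \eqref{eq:adm}. So $d\log(1/\rho)\ge q^2/2+\log(en/d)$, which gives $D\ge(q^2+\log n)/\kappa$. On the other hand, $\hat S\ge S+k$ requires $kD/2\le k(D-1)\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:under}]
Divide the first $Kh$ points of every segment into $K$ cells of length $h$. Suppose that $\hat S(q)<S$. Take a minimal feasible partition, with levels that have admissible sign words, and apply Lemma \ref{lem:miss}. The resulting segment contains at most one cut. So we can delete one of its $K$ cells in such a way that the unions $I_1$ and $I_2$ of the cells to its left and right each lie within one piece.

Their levels $\theta_1,\theta_2$ are wrong. Each nonempty $I_j$ has at least $h$ points, so $T_{I_1}(\theta_1)+T_{I_2}(\theta_2)\le c_h^2$. There are $SK$ choices of the segment and the cell. Lemmas \ref{lem:two} and \ref{lem:H} give the two inequalities.
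\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bridge}]
Call a test violated if $\sum_{j=1}^2|I_j|\kl(\bar W_{I_j},\beta)>z_{h,K}$, where an empty interval contributes zero. The two summands are independent. By the Chernoff bound, each of them, restricted to one sign of $\bar W_{I_j}-\beta$, exceeds $t$ with probability at most $e^{-t}$. Summing over the four pairs of signs and using \eqref{eq:z}, a test is violated with probability at most $\alpha\gamma_{h,K}$.

There are at most $Kn/h$ tests of type $(h,K)$, and $h\le n/2$. So these probabilities sum to at most $\alpha(\sum_{i\ge2}i^{-2})^2\le\alpha$. Let $N$ be the largest number of violated tests with pairwise disjoint blocks. By independence, $\Pp(N\ge j)\le\alpha^j/j!$.

There are $N$ points that meet the blocks of all violated tests: repeatedly select the smallest right endpoint among the blocks not yet met. Refine the true segmentation by making each selected point a singleton piece, and keep the true levels. No violated test applies to this fit. Every test that does apply is passed, because $W$ is a sign word on each piece. Hence $\tilde S_\alpha\le S+2N$, which proves the first bound.

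Now let $(K+2)h\le m$. Every segment, with its two endpoints removed, contains a block of $K$ consecutive $h$-cells. Fix one such block for each segment. If $\tilde S_\alpha<S$, apply Lemma \ref{lem:miss} to a minimal passing fit. The resulting segment meets at most two pieces, so a singleton piece can occur in it only at an endpoint. Hence one of the $K$ tests on its block applies, and it is passed with wrong levels. Lemma \ref{lem:two} and a union bound finish the proof.
\end{proof}

Both remaining proofs use the following construction. Its laws are continuous, so by reflection we may assume that $\beta=\rho$. For small $\epsilon>0$ let
\[
G_p=p\big((1-\epsilon)\,\mathrm{Unif}[-3,-2]+\epsilon\,\mathrm{Unif}[-2,0]\big)+(1-p)\,\mathrm{Unif}[0,1],
\]
and put $p_0=\beta$ and $p_1=(\beta+\xi)/(1-\epsilon)$. A \emph{unit} in state $\omega\in\{0,1\}$ consists of $3m$ independent observations. The middle $m$ have law $G_{p_\omega}$, and the others are uniform on $[-\beta,1-\beta]$. In state $0$ the $\beta$-quantile is zero throughout. In state $1$ there are three segments, with separating level $-1$. The number of negative observations in the middle third is sufficient for $\omega$ and has law $\Bin(m,p_\omega)$.

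Concatenate $M\le n/(3m)$ independent units, shift the $b$th by $10b$, and prolong the last third of the last unit up to $n$. The level $10b+5$ separates units $b$ and $b+1$. The resulting law lies in $\cQ_n(m,\xi)$, has unique quantiles, and satisfies
\[
S=M+2\sum_{b=1}^M\omega_b .
\]

\begin{proof}[Proof of Theorem \ref{th:minimax}]
\emph{Upper bound.} The bound is trivial unless $x\ge\max\{4,\log(n/m)\}$, so assume this. Since $C\le\log2$, there is $h\in\{1,2,4,\dots\}$ with $1/(2C)<h\le1/C$. Put $K=\lfloor m/h\rfloor-2$ and $\ell=(K-1)h$. Then
\[
2\le K\le2x,\qquad x-4\le\ell C\le x,\qquad n/h\le2x\,n/m\le2xe^x .
\]
Choose
\[
\alpha=\frac{4(1+\ell C)e^{-\ell C}}{\gamma_{h,K}}\le\kappa x^7\,\frac nm\,e^{-x}.
\]
If $\alpha\ge1$, the bound is again trivial. Otherwise $z_{h,K}=\ell C$. By Theorem \ref{th:bridge}, together with $H(C)=C$ and $S\le n/m$,
\[
\Pp(\tilde S_\alpha\ne S)\le\alpha+8x\,\frac nm\,e^{4-x}.
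\]

\emph{Lower bound.} Take $M=\lfloor n/(3m)\rfloor\ge n/(6m)$ units with independent fair states. A correct value of $S$ reveals the parity of $\sum_b\omega_b$. Let $Q_{b,0},Q_{b,1}$ be the two laws of unit $b$, and let $1-A$ be their total variation distance. The laws of the data given even and odd parity differ by $2^{1-M}\bigotimes_b(Q_{b,0}-Q_{b,1})$. Their total variation distance is thus $(1-A)^M$, and
\[
\mathcal R_n(m,\xi)\ge\tfrac12\big(1-(1-A)^M\big)\ge\tfrac14\min\{1,MA\}.
\]
Letting $\epsilon\to0$, we may take
\[
A=\sum_j\min\{\Pp(\Bin(m,\rho)=j),\ \Pp(\Bin(m,\rho+\xi)=j)\}.
\]
It suffices to show that $A\ge e^{-x-\eta}/(\kappa\sqrt{1+x})$, where
\[
\eta=\log\frac{(\rho+\xi)(1-\rho)}{\rho(1-\rho-\xi)}\le\log\frac2{1-2\xi}.
\]
If $x\le\eta$, the Cauchy--Schwarz inequality and Lemma \ref{lem:H} give
\[
A\ge\tfrac12e^{-2m\psi(1/2)}\ge\tfrac12e^{-2x}\ge\tfrac12e^{-x-\eta}.
\]
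Now let $x>\eta$. Both $\kl(\cdot,\rho)$ and $\kl(\cdot,\rho+\xi)$ are $\eta$-Lipschitz on $[\rho,\rho+\xi]$. Hence $x\le m\eta(\rho+\xi-p^*)$. So $j=\lceil mp^*\rceil$ satisfies $j<m(\rho+\xi)$ and $m\kl(j/m,\rho)\le x+\eta$. At all counts of at least $j$, the smaller of the two masses is that of $\Bin(m,\rho)$. By \eqref{eq:ZS},
\[
A\ge\Pp(\Bin(m,\rho)\ge j)\ge\frac{e^{-x-\eta}}{\kappa\sqrt{1+2x}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:trade}]
\emph{Part 1.} Take $M=1$ and fix $\epsilon$. Let $\Pp_p$ be the law of the data when the middle third of the unit is drawn from $G_p$. Then
\[
\Pp_{p_0}(S_n^*\ge3)\le\alpha_n^j,\qquad\Pp_{p_1}(S_n^*<3)\le U_n(S_n^*).
\]
By the law of large numbers, $m^{-1}\log(d\Pp_p/d\Pp_{p'})\to\kl(p,p')$ in $\Pp_p$-probability.

If $r>0$, take any $p\in(0,1)$ with $\kl(p,\rho)<jr$. A change of measure gives $\Pp_p(S_n^*\ge3)\to0$. If $r=0$, take $p=\rho$. In both cases $\Pp_p(S_n^*<3)\ge1/2$ for large $n$. A second change of measure gives
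\[
U_n(S_n^*)\ge\exp\{-m\kl(p,p_1)-o(m)\}.
\]
Let $n\to\infty$, then $\epsilon\to0$, and optimize over $p$ using the continuity of $H$.

\emph{Part 2.} By Theorems \ref{th:bridge} and \ref{th:over}, Part 1 applies to $\tilde S_{\alpha_n}$ with $j=1$ and to $\hat S_{\alpha_n}$ with $j=2$. It remains to bound $U_n$ from above.

For $\tilde S_{\alpha_n}$, use Theorem \ref{th:bridge} with $h=1$ and $K=m-2$. By \eqref{eq:z}, $z_{1,K}=\log(1/\alpha_n)+O(\log n)$, so $z_{1,K}/\ell\to r$.

For $\hat S_{\alpha_n}$, Lemma \ref{lem:scan} gives $F(n)\le\kappa e^{-q^2/2}$ for $q\ge1$, with some $\kappa\ge1$. So $q_n(\alpha_n)\le q':=\sqrt{2\log(\kappa/\alpha_n)}$, and hence $\hat S_{\alpha_n}\ge\hat S(q')$. Use Theorem \ref{th:under} at $q'$ with $h=1$ and $K=m$; then $c_1^2/\ell\to2r$.

In both cases $\log(4SK)=o(m)$, and the continuity of $H$ completes the proof.
\end{proof}

\end{document}
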